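\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}
\newcommand{\Hh}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\zer}{Zer}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\dist}{dist}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Sharp stepsize conditions for the forward-backward-forward differential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study the forward-backward-forward dynamical system of Banert and Bo\c t for the sum of a maximally monotone operator and a monotone $\frac1\beta$-Lipschitz continuous one. The stepsize $\gamma$ is only measurable and may approach both $0$ and $\beta$. In finite dimension at least two, all trajectories of all solvable problems converge to solutions if and only if $\int\gamma^2=\int\gamma(\beta-\gamma)=+\infty$. In Hilbert spaces we prove weak convergence when $\int\gamma^2=+\infty$ and $\beta-\gamma(t)$ is at least of order $\log^{-2}\int_0^t\gamma^2$. A counterexample shows that the exponent is sharp: for $\beta-\gamma(t)=\beta\log^{-p}(t+3)$, weak convergence is guaranteed in infinite dimension exactly when $p\le2$. In particular, the finite-dimensional criterion fails there.

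\section{Introduction}

Let $\Hh$ be a real Hilbert space, $A:\Hh\rightrightarrows\Hh$ maximally monotone, and $B:\Hh\to\Hh$ monotone and $\frac1\beta$-Lipschitz continuous. We consider the inclusion $0\in A\bar x+B\bar x$ and the dynamical system
\begin{equation}\label{fbf}
\left\{\begin{aligned}
z(t)&=J_{\gamma(t)A}\big(x(t)-\gamma(t)Bx(t)\big),\\
\dot x(t)&=z(t)-x(t)+\gamma(t)\big(Bx(t)-Bz(t)\big),\\
x(0)&=x_0,
\end{aligned}\right.
\end{equation}
where $\gamma:[0,+\infty)\to(0,\beta]$ is Lebesgue measurable and $J_{\gamma A}=(\Id+\gamma A)^{-1}$.

Banert and Bo\c t introduced \eqref{fbf} as a continuous version of Tseng's algorithm \cite{Tseng}. Their main result \cite[Theorem 2]{BB} says that $x(t)$ and $z(t)$ converge weakly to a solution, if one exists, provided that for some $\delta,\varepsilon>0$
\begin{equation}\label{old}
\gamma\text{ is locally absolutely continuous},\qquad \dot\gamma\in L^\infty,\qquad \delta\le\gamma\le\beta-\varepsilon .
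\end{equation}
Later work has treated pseudo-monotone variational inequalities with a constant stepsize \cite{BCV}, Tikhonov regularization \cite{BGMS} and a second order system \cite{BSV}; see also the survey \cite{Csetnek}. The standard convergence theorem for the discrete algorithm likewise keeps the stepsizes in a compact subset of $(0,\beta)$ \cite[Theorem 7.1]{Combettes}. For the proximal point algorithm, Br\'ezis and Lions \cite{BL} showed that $\sum\gamma_n^2=+\infty$ suffices. Their condition suggests what to expect of \eqref{fbf} near $\gamma=0$. The endpoint $\gamma=\beta$ is of a different nature, because there \eqref{fbf} can have equilibria which are not solutions.

In the first part of this paper we replace \eqref{old} by
\begin{equation}\label{H}
\Gamma(t):=\int_0^t\gamma(s)^2\dd s\to+\infty,\qquad \liminf_{t\to+\infty}\,(\beta-\gamma(t))\log^2\Gamma(t)>0
\end{equation}
(Theorem \ref{thH}). In finite dimension we determine all stepsizes which guarantee convergence (Theorem \ref{thF}): they are those with
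\begin{equation}\label{F}
\int_0^{+\infty}\gamma(t)^2\dd t=+\infty\qquad\text{and}\qquad\int_0^{+\infty}\gamma(t)(\beta-\gamma(t))\dd t=+\infty .
\end{equation}
The same criterion is exact in Hilbert spaces when $B$ is a gradient and $\inf\gamma>0$ (Theorem~\ref{thG}).

In the second part we show that the logarithm in \eqref{H} reflects the true behaviour of the system. For every sufficiently regular stepsize with $\beta-\gamma(t)=O(\log^{-p}t)$, $p>2$, we construct a solvable problem and a trajectory which has no weak limit (Theorem \ref{thC}).

\section{Preliminaries}

We write $M=A+B$ and assume that its set of zeros $\zer M$ is nonempty. The operator $M$ is maximally monotone, so its graph is sequentially weak-strong closed \cite[Corollary 24.4, Proposition 20.33]{BC}. Replacing $(A,B,\gamma)$ by $(\beta A,\beta B,\gamma/\beta)$ leaves \eqref{fbf} unchanged and preserves \eqref{H} and \eqref{F}. \emph{In all lemmas and proofs we therefore take $\beta=1$.}

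The right-hand side of the differential equation is $(\Id-\gamma B)J_{\gamma A}(x-\gamma Bx)-(x-\gamma Bx)$. It is continuous in $\gamma\in(0,1]$, it is $6$-Lipschitz continuous in $x$, and it vanishes on $\zer M$. As in \cite[Section 3]{BB}, the Cauchy--Lipschitz--Picard theorem gives a unique locally absolutely continuous $x$ on $[0,+\infty)$ which satisfies the equation almost everywhere and takes a prescribed value at a prescribed time $t_0\ge0$.

For $y\in\Hh$ put
\[
\hat y=J_A(y-By),\qquad r(y)=\norm{y-\hat y},\qquad V(y)=y-\hat y-By+B\hat y\in M\hat y .
\]
The residual $r$ is $3$-Lipschitz continuous and vanishes exactly on $\zer M$. If $w\in My$, then $y=J_A(y-By+w)$, so $r(y)\le\norm w$. The map $V$ is continuous and $\norm{V(y)}\le2r(y)$.

We use two classical results.

\begin{lemma}[Opial, see {\cite[Lemma 9]{BB}}]\label{opial}
Let $\emptyset\ne Z\subseteq\Hh$ and $x:[0,+\infty)\to\Hh$. Suppose that, as $t\to+\infty$, $\norm{x(t)-\bar x}$ converges for each $\bar x\in Z$ and all weak sequential cluster points of $x(t)$ lie in $Z$. Then $x(t)$ converges weakly to a point of $Z$.
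\end{lemma}

\begin{lemma}[{\cite[Th\'eor\`eme 3.1]{Brezis}}]\label{semigroup}
For $\omega>0$ let $\Sigma_\omega=\{y:\norm w\le\omega\text{ for some }w\in My\}$. For each $y_0\in\Sigma_\omega$ there is an $\omega$-Lipschitz continuous curve $y:[0,+\infty)\to\Sigma_\omega$ with $y(0)=y_0$ and $-\dot y\in My$ almost everywhere.
\end{lemma}

\section{Convergence analysis}

\subsection{Basic inequalities}

Let $x,z$ be given by \eqref{fbf}. Omitting the time variable, we set
\[
d=x-z,\qquad v=\gamma^{-1}d-Bx+Bz,\qquad D=2\gamma\ip vd .
\]
Then $v\in Mz$ for all $t$, and $\dot x=-\gamma v$ almost everywhere. The next two lemmas are variants of standard estimates, cf.\ \cite{Tseng} and \cite[Section 4]{BB}.

\begin{lemma}\label{basic}
For every $t\ge0$,
\begin{gather}
\gamma r(x)\le\norm d\le r(x),\qquad \norm{\gamma v-V(x)}\le3(1-\gamma)r(x),\label{res}\\
D\ge\gamma^2\norm v^2+(1-\gamma)\norm d^2.\label{diss}
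\end{gather}
\end{lemma}
\begin{proof}
Let $d_1=x-\hat x$. Monotonicity of $A$ at $z$ and $\hat x$ gives $\ip{d-\gamma d_1}{d-d_1}\le0$. Thus $d$ lies in the ball with diameter $[\gamma d_1,d_1]$. This yields the bounds on $\norm d$, and also $\norm{z-\hat x}=\norm{d-d_1}\le(1-\gamma)r(x)$. The remaining claims follow from
\begin{gather*}
\gamma v-V(x)=d-d_1+\gamma(Bz-B\hat x)+(1-\gamma)(Bx-B\hat x),\\
D=\gamma^2\norm v^2+\norm d^2-\gamma^2\norm{Bx-Bz}^2.\qedhere
\end{gather*}
\end{proof}

\begin{lemma}\label{fejer}
Let $\bar x\in\zer M$ and $\psi_{\bar x}(y)=\ip{By-B\bar x}{y-\bar x}$. Then $\norm{x(t)-\bar x}$ is nonincreasing, $x$, $z$ and $\dot x$ are bounded, and $D$ and $\gamma\psi_{\bar x}(z)$ are integrable on $[0,+\infty)$. If $r(x(t))\to0$, then $d(t)\to0$, and $x(t)$ and $z(t)$ converge weakly to the same zero of $M$.
\end{lemma}
\begin{proof}
For $w\in My$, monotonicity of $A$ gives almost everywhere
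\begin{equation}\label{energy}
\tfrac{\mathrm d}{\mathrm dt}\norm{x-y}^2=-D-2\gamma\ip v{z-y}\le-D-2\gamma\ip{Bz-By}{z-y}-2\gamma\ip w{z-y}.
\end{equation}
The first assertions follow by taking $(y,w)=(\bar x,0)$ and using $\norm{\dot x}\le2\norm d\le2r(x)$. If $r(x)\to0$, then $d$, $x-\hat x$ and $V(x)\in M\hat x$ tend to $0$. Hence all weak sequential cluster points of $x$ are zeros, and Lemma \ref{opial} applies.
\end{proof}

We next estimate $e_\omega(t)=\dist(x(t),\Sigma_\omega)$, which is continuous in $t$ and nonincreasing in $\omega$. The proof uses the familiar device of comparison with orbits of the semigroup generated by $M$, see \cite{PS}.

\begin{lemma}\label{compare}
Let $\omega,\varepsilon>0$, $s\le t$ and $e_\omega(s)\le\varepsilon$. Then
\begin{equation}\label{cmp}
e_\omega(t)^2\le\varepsilon^2+2\omega\int_s^t\gamma\Big(\norm d\,\mathbf 1_{\{\norm v>\omega\}}+\frac{\norm d^2}\varepsilon\Big).
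\end{equation}
\end{lemma}
\begin{proof}
Assume $e_\omega(t)>\varepsilon$, and let $s'$ be the last time in $[s,t]$ with $e_\omega(s')\le\varepsilon$. Take $y_0\in\Sigma_\omega$, let $y$ be as in Lemma \ref{semigroup}, and put $\tilde y(u)=y(\int_{s'}^u\gamma)$. Since $\gamma>0$, we have $\dot{\tilde y}=-\gamma w$ almost everywhere, with $w\in M\tilde y$ and $\norm w\le\omega$. Therefore
\[
\tfrac{\mathrm d}{\mathrm du}\norm{x-\tilde y}^2=-2\gamma\ip{v-w}{z-\tilde y}-D+2\gamma\ip wd\le2\omega\gamma\norm d .
\]
Integrating and minimizing over $y_0$ gives $e_\omega(t)^2\le\varepsilon^2+2\omega\int_{s'}^t\gamma\norm d$. At each time in $(s',t]$ with $\norm v\le\omega$ we have $z\in\Sigma_\omega$, hence $\norm d\ge e_\omega>\varepsilon$. This proves \eqref{cmp}.
\end{proof}

\subsection{Weak convergence of the trajectories}

\begin{theorem}\label{thH}
Let $\zer(A+B)\ne\emptyset$, and let $\gamma:[0,+\infty)\to(0,\beta]$ be measurable and satisfy \eqref{H}. Then $x(t)-z(t)\to0$, and $x(t)$ and $z(t)$ converge weakly to a zero of $A+B$.
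\end{theorem}
\begin{proof}
Choose $c>0$ such that $1-\gamma\ge c\log^{-2}\Gamma$ for large times, and fix $\varepsilon>0$. For large $t$ define $t_*$ by $\Gamma(t_*)=\Gamma(t)/2$, and set
\[
\kappa=c\log^{-2}\Gamma(t),\qquad\omega_0=\Gamma(t)^{-1/2},\qquad\omega_1=\Gamma(t)^{-1/4},\qquad I=\int_{t_*}^{+\infty}D .
\]
As $t\to+\infty$, we have $t_*\to+\infty$ and $I\to0$. On $[t_*,t]$, \eqref{diss} gives
\begin{equation}\label{dk}
D\ge\gamma^2\norm v^2+\kappa\norm d^2\ge\gamma^2\big(\norm v^2+\kappa\norm d^2\big).
\end{equation}
Once $I<1/2$, some $s\in[t_*,t]$ therefore satisfies $\norm{v(s)}^2+\kappa\norm{d(s)}^2\le1/\Gamma(t)$. Since $\kappa\Gamma(t)\to+\infty$, for large $t$ it follows that $e_\omega(s)\le\norm{d(s)}\le\varepsilon$ for all $\omega\ge\omega_0$.

We now integrate \eqref{cmp} over $\omega\in[\omega_0,\omega_1]$ with respect to $\mathrm d\omega/\omega$. By Tonelli's theorem and \eqref{dk},
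\[
\frac{\log\Gamma(t)}4\big(e_{\omega_1}(t)^2-\varepsilon^2\big)\le2\int_s^t\gamma\Big(\norm d\norm v+\frac{\omega_1\norm d^2}\varepsilon\Big)\le\Big(\frac1{\sqrt\kappa}+\frac{2\omega_1}{\kappa\varepsilon}\Big)I .
\]
Here $\sqrt\kappa\log\Gamma(t)=\sqrt c$ and $\omega_1/\kappa\to0$, so $\limsup e_{\omega_1}(t)\le\varepsilon$. As $r(x(t))\le3e_{\omega_1}(t)+\omega_1$ and $\varepsilon$ is arbitrary, $r(x(t))\to0$. Lemma \ref{fejer} concludes the proof.
\end{proof}

Theorem \ref{thH} contains \cite[Theorem 2]{BB}. It also covers all measurable $\gamma\le\beta-\varepsilon$ with $\int\gamma^2=+\infty$, as well as $\gamma(t)=\beta(1-\log^{-2}(t+3))$.

\subsection{The exact criterion in finite dimension}

The two integrals in \eqref{F} may diverge on disjoint sets of times. For example, let $\gamma/\beta$ equal $1/n$ on $[2n,2n+1)$ and $1-n^{-2}$ on $[2n+1,2n+2)$, for $n\ge2$. Then \eqref{F} holds although $\int\gamma^2(\beta-\gamma)<+\infty$. The bound $\int\gamma^2(\beta-\gamma)r(x)^2<+\infty$ supplied by Lemmas \ref{basic} and \ref{fejer} then says nothing about $r(x)$.

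\begin{theorem}\label{thF}
Let $2\le\dim\Hh<+\infty$ and let $\gamma:[0,+\infty)\to(0,\beta]$ be measurable. Then \eqref{F} holds if and only if, for all $A,B$ with $\zer(A+B)\ne\emptyset$ and all $x_0$, the trajectory $x(t)$ converges to a zero of $A+B$. In that case $z(t)$ has the same limit.
\end{theorem}
\begin{proof}
\emph{Necessity.} Let $A=0$ on $\RR^2=\mathbb C$. For $B=\mathrm i\,\Id$ the system reads $\dot x=-(\mathrm i\gamma+\gamma^2)x$, and for $B=\Id$ it reads $\dot x=-\gamma(1-\gamma)x$. Convergence to the unique zero forces the two conditions in \eqref{F}. In higher dimension, extend $B$ by the identity.

\emph{Sufficiency.} The closure $\Omega$ of the trajectory is compact. If it contains a zero, then $x$ and $z$ converge to it by Lemma \ref{fejer}. Suppose that it does not. Then $r\ge c>0$ on $\Omega$, so $\norm d\ge c\gamma$, and \eqref{diss} gives
\[
\int_0^{+\infty}\gamma(1-\gamma)\norm d<+\infty,\qquad\int_0^{+\infty}\gamma^2(1-\gamma)<+\infty .
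\]
Each $\psi_{\bar x}$ is Lipschitz continuous on bounded sets. Moreover, \eqref{res} implies $\gamma^2\norm{V(x)}^2\le2D+18\gamma^2(1-\gamma)r(x)^2$. With Lemma \ref{fejer} we obtain
\begin{equation}\label{two}
\int_0^{+\infty}\gamma(1-\gamma)\psi_{\bar x}(x)<+\infty\quad(\bar x\in\zer M),\qquad\int_0^{+\infty}\gamma^2\norm{V(x)}^2<+\infty .
\end{equation}

If $y\in\Omega$ and $V(y)=0$, then $\hat y\in\zer M$ and $\psi_{\hat y}(y)=\norm{y-\hat y}^2>0$. By compactness there are a finite sum $\psi$ of the nonnegative functions $\psi_{\bar x}$ and an $\varepsilon>0$ such that $\max\{\psi,\norm V\}>2\varepsilon$ on $\Omega$. Hence \eqref{two} yields
\[
\int_{\{\norm{V(x)}\le2\varepsilon\}}\gamma(1-\gamma)<+\infty,\qquad\int_{\{\norm{V(x)}\ge\varepsilon\}}\gamma^2<+\infty .
\]
By \eqref{F}, $\norm{V(x(t))}$ is above $2\varepsilon$ at arbitrarily large times, and also below $\varepsilon$ at arbitrarily large times. So there are intervals $[a_n,b_n]$ with $a_n\to+\infty$ on which it passes from $\varepsilon$ to $2\varepsilon$ and stays between these values. Since $\gamma=\gamma^2+\gamma(1-\gamma)$,
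\begin{equation}\label{short}
\int_{a_n}^{b_n}\gamma\to0 .
\end{equation}
Along a subsequence, $x(a_n)\to a$ and $x(b_n)\to b$, where $a\ne b$ by continuity of $V$.

Suppose $a\notin\overline{\Dom A}$. Since $\dot x$ is bounded, $a\ne b$ and $z\in\Dom A$, there is $h>0$ such that, for large $n$, $a_n+h\le b_n$ and $\norm d\ge h$ on $[a_n,a_n+h]$. Then \eqref{diss} and \eqref{short} give
\[
h=\int_{a_n}^{a_n+h}\big(\gamma+(1-\gamma)\big)\le\int_{a_n}^{b_n}\big(\gamma+h^{-2}D\big)\to0,
\]
which is impossible. Thus $a\in\overline{\Dom A}$. For each $y\in\Dom A$, integrating \eqref{energy} over $[a_n,b_n]$ and using \eqref{short} gives $\norm{b-y}\le\norm{a-y}$. Letting $y\to a$ we get $b=a$, a contradiction.
\end{proof}

The proof of sufficiency applies to every relatively compact trajectory in any Hilbert space.

\subsection{Convex minimization problems}

The next result covers the minimization of $f+h$, for which $A=\partial f$ and $B=\nabla h$. Its proof uses the Bregman distance of $h$, as Abbas and Attouch did for the forward-backward system \cite{AA}.

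\begin{theorem}\label{thG}
Let $\Hh$ be any real Hilbert space, $B=\nabla h$ with $h$ convex, and $\zer(A+B)\ne\emptyset$. Let $\gamma$ be measurable with $0<\delta\le\gamma\le\beta$ and $\int_0^{+\infty}(\beta-\gamma)=+\infty$. Then $x(t)$ and $z(t)$ converge weakly to a zero of $A+B$. The integral condition is necessary already for $A=0$ and $B=\Id/\beta$.
\end{theorem}
\begin{proof}
Necessity was shown above. Fix $\bar x\in\zer M$ and let $\varphi(y)=h(y)-h(\bar x)-\ip{B\bar x}{y-\bar x}$. We have $\frac12\norm{By-B\bar x}^2\le\varphi(y)\le\psi_{\bar x}(y)$, see \cite[Theorem 18.15]{BC}. By Lemma \ref{fejer} and \eqref{diss}, $u=\norm{Bz-B\bar x}$ and $\norm{\dot x}$ belong to $L^2$. Since $\gamma(Bx-Bz)=d+\dot x$ and $\ip d{\dot x}\le0$,
\[
\tfrac{\mathrm d}{\mathrm dt}\varphi(x)=\ip{Bx-B\bar x}{\dot x}\le u\norm{\dot x}+\delta^{-1}\norm{\dot x}^2\in L^1 .
\]
Thus $\varphi(x(t))$ converges. The limit is $0$, because $\varphi(x)\le(u+\norm d)\norm{x-\bar x}$ implies $\int(1-\gamma)\varphi(x)^2<+\infty$. Hence $Bx(t)\to B\bar x$. Now
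\[
\delta r(x)\le\norm d\le\norm{\dot x}+u+\norm{Bx-B\bar x},
\]
so $\{t:r(x(t))\ge\varepsilon\}$ has finite measure for each $\varepsilon>0$. Being Lipschitz continuous in $t$, $r(x(t))$ tends to $0$, and Lemma \ref{fejer} applies.
\end{proof}

\section{Sharpness of the logarithmic margin}

We prescribe a trajectory and then build operators which generate it. As in the examples of Baillon \cite{Baillon} and Hundal \cite{Hundal} on the failure of strong convergence, the trajectory keeps moving into new orthogonal directions and loses little norm. Here one of its coordinates must in addition oscillate. The extension theorems for monotone and for Lipschitz continuous operators cannot simply be combined (cf.\ \cite{RTBG}), so we construct $B$ explicitly.

\subsection{A class of monotone and nonexpansive operators}

Let $K$ be a nonempty closed convex set with normal cone $N_K$, and let $\kappa>0$. We call $K$ \emph{$\kappa$-round} if, for all $c_1,c_2\in K$ and all unit vectors $n_i\in N_K(c_i)$,
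\[
\ip{n_1-n_2}{c_1-c_2}\ge\kappa\big(\norm{c_1-c_2}^2+\norm{n_1-n_2}^2\big).
\]

\begin{lemma}\label{body}
Let $k\ge1$, and let $(c_i,n_i)$ be a nonempty family of points and unit vectors such that, for all $i,j$,
\[
\norm{c_i-c_j}^2\le k\ip{n_i}{c_i-c_j},\quad\norm{n_i-n_j}\le k\norm{c_i-c_j},\quad\norm{c_i}\le k,\quad\ip{n_i}{c_i}\ge\tfrac1k .
\]
There are $\kappa,r_0>0$ depending only on $k$ and a $\kappa$-round set $K\ni0$ such that, for all $i$, $K$ contains the closed ball $\mathbb B(c_i-r_0n_i,r_0)$ and $n_i\in N_K(c_i)$.
\end{lemma}
\begin{proof}
Put $r_0=1/(2k^3)$, $r_1=4k^3$ and $u_i=c_i-r_0n_i$. Then
\[
\ip{n_i}{u_i-u_j}=\ip{n_i}{c_i-c_j}-\tfrac{r_0}2\norm{n_i-n_j}^2\ge\tfrac1{8k}\norm{u_i-u_j}^2,
\]
while $\ip{n_i}{u_i}\ge1/(2k)$ and $\norm{u_i}\le2k$. Hence $K_0=\bigcap_i\mathbb B(u_i-r_1n_i,r_1)$ contains $0$ and all $u_j$, and $n_i\in N_{K_0}(u_i)$. Set $K=K_0+\mathbb B(0,r_0)$. Only its roundness remains to be checked.

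For $u,\tilde u\in K_0$, the parallelogram law shows that $K_0$ contains the ball of radius $\norm{u-\tilde u}^2/(8r_1)$ about their midpoint. So every unit $n\in N_{K_0}(u)$ satisfies $\ip n{u-\tilde u}\ge\norm{u-\tilde u}^2/(4r_1)$. A point $c\in K$ with unit normal $n$ has the form $u+r_0n$ with $n\in N_{K_0}(u)$. For two such points,
\[
\ip{n-\tilde n}{c-\tilde c}\ge\tfrac1{2r_1}\norm{u-\tilde u}^2+r_0\norm{n-\tilde n}^2 .
\]
This suffices, since $\norm{c-\tilde c}\le\norm{u-\tilde u}+r_0\norm{n-\tilde n}$.
\end{proof}

Let $K$ be $\kappa$-round and let $S$ be a bounded linear operator with $S^*=-S$. The operator $(\Id-S)^{-1}+N_K$ is maximally and strongly monotone. Therefore each $y\in\Hh$ has a unique decomposition
\[
y=q+m,\qquad c:=(\Id-S)q\in K,\qquad m\in N_K(c),
\]
and $q,m$ are Lipschitz continuous in $y$. For $m\ne0$ put
\begin{gather*}
s=\norm m,\qquad n=m/s,\qquad\tau=\norm{Sn},\qquad h=\min\{s,\tau(1+s),2\tau\},\\
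W=-2Sn+5\tau^2(n+Sn),\qquad E(m)=hW+\tfrac12\max\{s-1,0\}\,n .
\end{gather*}
Let $E(0)=0$ and define
\begin{equation}\label{defB}
By=Sq+m-E(m).
\end{equation}
In particular, $By=Sy$ whenever $(\Id-S)y\in K$.

\begin{lemma}\label{operator}
There is $\varepsilon_0>0$, depending only on $\kappa$, such that $B$ is monotone and nonexpansive if $\norm S\le\varepsilon_0$.
\end{lemma}
\begin{proof}
Let $\varepsilon=\norm S\le1/10$, so that $\norm W\le3\tau$. Constants $C$ depend only on $\kappa$. Since $h\le s$, the map $E$ is Lipschitz continuous, and so is $B$. Let $y$ run along a segment, and denote derivatives along it by dots. It suffices to prove that $\ip{\dot B}{\dot y}\ge0$ and $\norm{\dot B}\le\norm{\dot y}$ almost everywhere. We use the fact that Lipschitz functions which agree on a set have the same derivative almost everywhere on it.

On $\{m=0\}$ we have $\dot B=S\dot y$, and both claims hold. Elsewhere $\dot m=\dot sn+s\dot n$, and normality and roundness give
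\[
\ip n{\dot n}=\ip n{\dot c}=0,\qquad\norm{\dot n}\le C\norm{\dot q},\qquad P:=\ip{\dot m}{\dot c}=s\ip{\dot n}{\dot c}\ge\kappa s\norm{\dot q}^2 .
\]
Furthermore, $|\dot\tau|+\norm{\dot W}\le C\varepsilon\norm{\dot q}$ and
\[
\ip Wn=5\tau^2,\qquad\ip W{\dot q}=2\ip n{S\dot q},\qquad|\ip{\dot W}n|=|10\tau\dot\tau-\ip W{\dot n}|\le C\tau\norm{\dot q}.
\]

\emph{The case $0<s\le1$.} Either $h=s\le2\tau$, and we put $j=1$, or $\tau\le h=\tau(1+s)\le s$, and we put $j=\tau$. In both cases
\[
\dot E=j\dot sW+Q,\qquad\norm Q\le C\varepsilon h\norm{\dot q},\qquad|\ip Qn|\le C\tau h\norm{\dot q}.
\]
Using $\dot q=\dot c+S\dot q$ we find
\[
\ip{\dot B}{\dot y}=P+\norm{\dot m}^2+2(1-j)\dot s\ip n{S\dot q}+2s\ip{\dot n}{S\dot q}-j\dot s\ip W{\dot m}-\ip Q{\dot q+\dot m}.
\]
If $j\ne1$, then $\tau\le\sqrt{\varepsilon s}$. Each of the last four terms is therefore at most $C\sqrt\varepsilon(s\norm{\dot q}^2+\norm{\dot m}^2)$ in absolute value. Thus $\ip{\dot B}{\dot y}\ge0$ for small $\varepsilon$.

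Let $\xi=\sqrt j\,\tau|\dot s|$. Since $s\sqrt j\le2\sqrt\varepsilon$ and $h\le2\sqrt{\varepsilon j}$,
\[
\ip{\dot E}{\dot m}=5\xi^2+js\dot s\ip W{\dot n}+\dot s\ip Qn+s\ip Q{\dot n}\ge5\xi^2-C\sqrt\varepsilon(\xi^2+\norm{\dot q}^2).
\]
Also $\norm{\dot E-S\dot q}\le3\xi+C\varepsilon\norm{\dot q}$. For small $\varepsilon$ we conclude that
\[
\norm{\dot y}^2-\norm{\dot B}^2=\norm{\dot q}^2+2P+2\ip{\dot E}{\dot m}-\norm{\dot E-S\dot q}^2\ge(1-C\sqrt\varepsilon)(\xi^2+\norm{\dot q}^2)\ge0 .
\]

\emph{The case $s>1$.} Now $h=2\tau$. Up to errors of norm at most $C\varepsilon\norm{\dot q}$, the vectors $\dot B$ and $\dot y-\dot B$ equal $\frac12\dot sn+\frac{s+1}2\dot n$ and $\dot c+\frac12\dot sn+\frac{s-1}2\dot n$, respectively. For small $\varepsilon$ this gives
\[
\ip{\dot B}{\dot y-\dot B}\ge\tfrac14\dot s^2+\tfrac\kappa2s\norm{\dot q}^2-C\varepsilon\norm{\dot q}\big(|\dot s|+s\norm{\dot q}\big)\ge0,
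\]
which implies both claims.
\end{proof}

\subsection{Choice of the parameters}

Fix $p>2$ and $\ell\in(1,p/2)$, and let $\sigma(\theta)=\log^{-\ell}\theta$. We shall take $\eta\in(0,1)$ small and then $\theta_0$ large depending on $\eta$. The estimates of this subsection refer to $\theta\ge\theta_0-1$, and primes denote derivatives in $\theta$.

We write $f\lesssim\varphi$ if $f\le C\varphi$ with $C$ independent of $\theta$, $\eta$ and $\theta_0$, and $\asymp$ for a two-sided bound. For a smooth scalar or vector function, $f=\OO(\varphi)$ means that $f$ \emph{and each of its derivatives} have norm $\lesssim\varphi$, with constants that may depend on the order. Such estimates can be multiplied.

\begin{lemma}\label{schedule}
There is a smooth function $\rho$ with $1/\theta\le\rho\le\eta^2$ and
\[
\liminf_{\theta\to+\infty}\rho=0,\qquad\limsup_{\theta\to+\infty}\rho=\eta^2,\qquad\int^{+\infty}\sigma\rho<+\infty,
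\]
such that $L=1/\rho$ satisfies $L'=\OO(\alpha)$ and $L''=\OO(\sigma)$, where $\alpha=\eta\min\{1,(\sigma L)^{2/3}\}$.
\end{lemma}
\begin{proof}
Let $F(u)=(1+u^4)^{1/4}-1$. All its derivatives are bounded, and
\[
0\le F(u)\le|u|,\qquad F(u)\asymp\min\{u^4,|u|\},\qquad|F'|\lesssim\min\{1,F^{2/3}\}.
\]
Let $\phi$ be a smooth function with values in $[0,1]$, supported in $[\frac12,\frac32]$ and equal to $1$ on $[\frac34,\frac54]$. With $\vartheta_k=\exp(2^k)$ and $\sigma_k=\sigma(\vartheta_k)=2^{-k\ell}$, put
\[
\zeta(\theta)=\theta+\sum_{k\ge1}\phi\Big(\frac\theta{\vartheta_k}\Big)\Big(\frac{F(\sigma_k(\theta-\vartheta_k))}{\sigma_k}-\theta\Big),\qquad L=\eta^{-2}+\eta^3\zeta .
\]
The summands have disjoint supports, and $\sigma\asymp\sigma_k$ on the $k$th one. We have $0\le\zeta\le\theta$ and $\zeta(\vartheta_k)=0$, while $\zeta\asymp\theta$ outside the intervals $I_k=[\frac34\vartheta_k,\frac54\vartheta_k]$. This gives the bounds on $\rho$ and its lower and upper limits.

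Differentiating on the $I_k$ and on their complement, where $\sigma\zeta\ge1$, we get $|\zeta'|\lesssim\min\{1,(\sigma\zeta)^{2/3}\}$ and $\zeta''=\OO(\sigma)$. The estimates for $L$ follow because $\zeta\le L/\eta^3$ and $\eta\sigma\le\alpha$.

Outside the $I_k$, $\sigma\rho\lesssim\eta^{-3}\sigma/\theta$, which is integrable. Finally,
\[
\eta^3\int_{I_k}\sigma\rho\lesssim\int_0^{\vartheta_k}\frac{\sigma_k\dd u}{\sigma_k+F(u)}\lesssim\sigma_k^{1/4}+\sigma_k\log\vartheta_k,
\]
and the right-hand side is summable since $\ell>1$.
\end{proof}

With this $\rho$ we define
\begin{gather*}
\omega=\sigma\rho,\qquad\lambda=\frac\omega{1+\rho},\qquad a=\frac{\omega'}{\lambda\rho},\qquad R=\frac{\exp\big(\eta^{-1}\int_\theta^{+\infty}\omega\big)}{\sqrt{1+2\rho+2\rho^2}},\\
b=\frac{R'}R=-\frac{(1+2\rho)\rho'}{1+2\rho+2\rho^2}-\frac\omega\eta,\qquad\nu=2\rho'+2b\rho+\eta\sigma,\qquad\delta=\rho^2\alpha+\eta\sigma .
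\end{gather*}
The definitions of $\alpha$ and $\delta$ give
\begin{equation}\label{sizes}
\rho\alpha^2\le\eta^2\sigma,\qquad\rho^2\alpha^3\le\eta^3\sigma^2,\qquad\omega\le\eta^2\sigma\le\delta\le2\alpha\le2\eta,\qquad\alpha\delta\le2\eta^2\sigma .
\end{equation}

\begin{lemma}\label{symbols}
We have $\rho=\OO(\rho)$, $\omega,\lambda=\OO(\omega)$, $R=1+\OO(\eta)$ and
\begin{gather*}
\rho'=\OO(\rho^2\alpha),\qquad a=\OO(\alpha),\qquad a'=\OO(\sigma),\qquad(\rho a)'=\OO(\omega),\\
\omega''=\OO(\omega^2),\qquad b,\nu=\OO(\delta),\qquad b',\nu'=\OO(\omega).
\end{gather*}
In particular, $\omega$ varies by a bounded factor on intervals of length one.
\end{lemma}
\begin{proof}
From $\rho'=-\rho^2L'$ we obtain inductively $\rho=\OO(\rho)$ and $\rho'=\OO(\rho^2\alpha)$. By \eqref{sizes}, $\rho''=2\rho^3(L')^2-\rho^2L''=\OO(\rho^2\sigma)$. Since $\sigma'=\OO(\sigma/\theta)$, we also have $\omega,\lambda,\sigma'=\OO(\omega)$.

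Next, $a=-(1+\rho)\big(L'+\ell L/(\theta\log\theta)\big)$. As $L\le\theta$, the function $\ell L/(\theta\log\theta)$ is at most $\eta\min\{1,\sigma L\}\le\alpha$ for large $\theta$. Its derivative is $\OO(1/\theta)$, and $1/\theta\le\eta\sigma$. Together with \eqref{sizes}, this proves the three estimates involving $a$. It follows that $\lambda'=\OO(\omega\rho\alpha)$, so $\omega''=\lambda'\rho a+\lambda(\rho a)'=\OO(\omega^2)$.

The estimates for $b,\nu,b',\nu'$ follow from their definitions, using $\omega/\eta\le\eta\sigma$ and $\omega'/\eta=\OO(\omega)$. Finally, $R'=bR$ gives $R=1+\OO(\eta)$ once $\int_{\theta_0-1}^{+\infty}\omega\le\eta^2$.
\end{proof}

\subsection{A trajectory without weak limit}

\begin{theorem}\label{thC}
Let $\Hh$ be infinite-dimensional and $p>2$. Let $\gamma:[0,+\infty)\to(0,\beta]$ be locally absolutely continuous, and suppose that for some constant $C_\gamma$ and almost all large $t$
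\begin{equation}\label{near}
\beta-\gamma(t)+t|\dot\gamma(t)|\le C_\gamma\log^{-p}t .
\end{equation}
Then there are a maximally monotone $A$, a monotone $\frac1\beta$-Lipschitz continuous $B$ with $0\in\zer(A+B)$, and an $x_0\in\Hh$ such that the solution $x(t)$ of \eqref{fbf} does not converge weakly.
\end{theorem}
\begin{proof}
The operators can be extended by zero to an orthogonal complement. It therefore suffices to treat $\Hh=\RR e\oplus L^2(\RR;\mathbb C)$, where $\norm e=1$ and $L^2$ carries the real inner product $\operatorname{Re}\int f_1\overline{f_2}$. For a function $f$ of $u\in\RR$, write $\partial f$ for its derivative and $f_\theta=f(\cdot-\theta)$. Thus $(f_\theta)'=-\partial f_\theta$.

Let $G(u)=\exp(\mathrm iu)G_0(u)$ with a real $G_0\in C_c^\infty(-1,1)$, normalized so that $g=\partial G$ has norm $1$. By Plancherel's theorem, $k_0=\ip{\mathrm i\partial g}g\ne0$. Put $\chi=ug-G/2$, so that $\partial\chi=u\partial g+g/2$. Integration by parts gives
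\begin{equation}\label{parts}
\ip g{\partial g}=\ip\chi{\partial g}=0,\qquad\ip G{\partial g}=-1 .
\end{equation}

\emph{Step 1: the curve.} Regard $\nu$ and $\omega$ also as functions of $u>\theta_0-1$, and extend $\nu$ by zero. Define
\[
Se=0,\qquad Sf=\mathrm ik_0^{-1}\nu f,\qquad Tf=\omega\,\partial f+\tfrac12\omega'f .
\]
Then $S^*=-S$ and $\norm S\lesssim\eta$, while $T$ is skew-symmetric on $C_c^\infty(\theta_0-1,+\infty)$. From now on $\theta\ge\theta_0$, and scalar coefficients are evaluated at $\theta$. Taylor's formula and Lemma \ref{symbols} give, for each fixed $f\in C_c^\infty(-1,1)$,
\begin{equation}\label{taylor}
Sf_\theta=\mathrm ik_0^{-1}\nu f_\theta+\OO(\omega),\qquad Tg_\theta=\omega\,\partial g_\theta+\omega'\,\partial\chi_\theta+\OO(\omega^2).
\end{equation}
We set
\begin{gather*}
q=Rg_\theta,\qquad c=(\Id-S)q,\qquad N=e+g_\theta+a\chi_\theta+\mu G_\theta,\qquad n=N/\norm N,\\
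m=R\rho N,\qquad X=q+m,\qquad v=-\lambda X',
\end{gather*}
where the real function $\mu$ is determined by $\ip N{c'}=0$. This is possible for small $\eta$. Indeed, $c'/R=(\Id-S)(bg_\theta-\partial g_\theta)$, and \eqref{sizes}, \eqref{parts} and \eqref{taylor} give
\[
\ip{g_\theta}{c'/R}=b+\nu+\OO(\eta^2\sigma),\qquad\ip{\chi_\theta}{c'/R}=\OO(\delta),\qquad\ip{G_\theta}{c'/R}=1+\OO(\delta).
\]
Consequently
\begin{equation}\label{mu}
\mu=-b-\nu+\OO(\eta^2\sigma),\qquad\mu=\OO(\delta),\qquad\mu'=\OO(\sigma),\qquad(\rho\mu)'=\OO(\omega).
\end{equation}

The terms $(\rho a)'$, $(\rho\mu)'$, $b\rho a$ and $b\rho\mu$ are $\OO(\omega)$. Hence
\[
-X'/R=(1+\rho)\partial g_\theta+\rho a\,\partial\chi_\theta+\big[\rho\mu-b(1+\rho)-\rho'\big]g_\theta-(b\rho+\rho')e+\OO(\omega).
\]
By \eqref{mu} and the definitions of $\nu$ and $b$, the square bracket equals
\[
-b(1+2\rho+2\rho^2)-(1+2\rho)\rho'+\OO(\omega)=\omega/\eta+\OO(\omega).
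\]
Since $\lambda(1+\rho)=\omega$ and $\lambda\rho a=\omega'$, comparison with \eqref{taylor} yields, for some real function $v_0$,
\begin{equation}\label{vform}
v=Tq+\eta^{-1}\omega^2q+v_0e+\OO(\omega^2),\qquad v=\OO(\omega).
\end{equation}

By translation invariance, $\norm N^2$ is a fixed quadratic polynomial in $(a,\mu)$. Thus $\norm N^2=2+\OO(\alpha)$ and $(\norm N^2)'=\OO(\sigma)$. With \eqref{parts} and \eqref{mu} we get
\[
\tfrac12(\norm m^2)'=R^2\rho\big(2b\rho+2\rho'+\OO(\eta^2\sigma)\big),\qquad\ip{q'}m=R^2\rho\big({-\nu}+\OO(\eta^2\sigma)\big).
\]
Adding these identities, multiplying by $-\lambda$ and using the definition of $\nu$, we obtain
\begin{equation}\label{vm}
\ip vm=\eta\omega^2+\OO(\eta^2\omega^2).
\end{equation}

\emph{Step 2: the operator $B$.} For $\theta_1,\theta_2\ge\theta_0$ write $\Delta f=f(\theta_1)-f(\theta_2)$ and $\varDelta_*=\min\{1,|\theta_1-\theta_2|\}$. As $g$ is smooth, nonzero and compactly supported, $\norm{g_{\theta_1}-g_{\theta_2}}\asymp\varDelta_*$. We have
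\[
q=g_\theta+\OO(\eta),\qquad c=g_\theta+\OO(\eta),\qquad n=(e+g_\theta)/\sqrt2+\OO(\eta).
\]
For small $\eta$, it follows that $\norm{\Delta q}$, $\norm{\Delta c}$ and $\norm{\Delta n}$ are all $\asymp\varDelta_*$. Consider
\[
\ip{n(\theta_1)}{\Delta c}-\tfrac1{\sqrt2}\ip{e+g_{\theta_1}}{g_{\theta_1}-g_{\theta_2}}
\]
as a function of $\theta_2$. It vanishes at $\theta_1$ together with its first derivative, because $\ip n{c'}=0$. It and its second derivative are $\lesssim\eta$ in absolute value, so its absolute value is $\lesssim\eta\varDelta_*^2$. The subtracted term equals $\norm{g_{\theta_1}-g_{\theta_2}}^2/(2\sqrt2)$. Hence $\ip{n(\theta_1)}{\Delta c}\gtrsim\varDelta_*^2$.

Lemma \ref{body} thus applies to the family $(c(\theta),n(\theta))$ with $k$ independent of $\eta$. It provides a set $K$ whose constants $\kappa,r_0$ are independent of $\eta$. For small $\eta$, Lemma \ref{operator} shows that the operator $B$ in \eqref{defB} is monotone and nonexpansive. It satisfies
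\begin{equation}\label{BX}
B0=0,\qquad BX=Sq+m-E(m).
\end{equation}

We need bounds on $E=E(m(\theta))$. In the notation preceding \eqref{defB}, $s\asymp\rho$, $s<1$ and $|s'|\lesssim s$. Since $Sn=\OO(\delta)$, we have $\tau+|\tau'|+\norm{W'}\lesssim\delta$ and $h\lesssim\min\{\rho,\delta\}$. In both cases $h=s$ and $h=\tau(1+s)$ we have $\tau|h'|\lesssim h\delta$ almost everywhere. Therefore
\[
\norm E+\norm{E'}\lesssim h\delta,\qquad\ip Em=5\tau^2hs\lesssim h\delta^2\rho .
\]
If $\rho^2\alpha\le\eta\sigma$, we use $h\lesssim\rho$ and $\delta\le2\eta\sigma$. Otherwise we use $h\lesssim\delta\le2\rho^2\alpha$ and the first two inequalities of \eqref{sizes}. Either way,
\begin{equation}\label{Ebound}
\norm E+\norm{E'}\lesssim\omega,\qquad\ip Em\lesssim\eta^2\omega^2 .
\end{equation}

\emph{Step 3: time and the second curve.} Let $\theta(t)$, $t\ge\theta_0$, solve $\dot\theta=\gamma(t)\lambda(\theta)$ with $\theta(\theta_0)=\theta_0$. For large $\theta_0$ we have $\gamma\ge1/2$, so $\theta(t)$ increases to $+\infty$. Moreover $\theta(t)\le t$. We may thus regard $\gamma$ as a locally Lipschitz function of $\theta$. From \eqref{near}, $2\ell<p$ and $\rho\ge1/\theta$ we obtain, for large $\theta_0$,
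\begin{equation}\label{gam}
1-\gamma\le\eta^2\sigma^2,\qquad|\gamma'|=\frac{|\dot\gamma|}{\gamma\lambda}\lesssim\frac{\sigma^2}{\theta\omega}\le\sigma .
\end{equation}
Define
\begin{equation}\label{defw}
w=(\Id-\gamma S)^{-1}\big((1-\gamma)m+\gamma E-\gamma v\big),\qquad Z=q+w .
\end{equation}
By \eqref{vform}, \eqref{Ebound} and \eqref{gam}, $\norm w+\norm{w'}\lesssim\omega$. For $\tilde w=(\Id-S)w$, the estimates \eqref{vm}, \eqref{Ebound} and \eqref{gam} give
\[
\ip{\tilde w}m=(1-\gamma)\ip{m-Sw}m+\gamma\ip Em-\gamma\ip vm\le-\tfrac12\eta\omega^2+C\eta^2\omega^2 .
\]
On the other hand, $\norm m\norm{\tilde w}^2\lesssim\eta^2\omega^2$. For small $\eta$ we conclude that $\norm{\tilde w}^2+2r_0\ip{\tilde w}n\le0$. This means that $(\Id-S)Z=c+\tilde w$ lies in $\mathbb B(c-r_0n,r_0)\subseteq K$. Hence $BZ=SZ$, and \eqref{BX} and \eqref{defw} give the exact identity
\begin{equation}\label{exact}
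X-\gamma BX=Z-\gamma BZ+\gamma v .
\end{equation}

\emph{Step 4: the operator $A$.} Let $\omega_i=\omega(\theta_i)$ and $\bar\omega=\max\{\omega_1,\omega_2\}$. If $\norm f+\norm{f'}\lesssim\omega^j$ with $j\in\{1,2\}$, then $\norm{\Delta f}\lesssim\bar\omega^j\varDelta_*$. We apply this to $v$, $w$, $\omega^2$ and the remainder in \eqref{vform}. We also use $\ip{T\Delta q}{\Delta q}=\ip e{\Delta q}=0$, the bound $|\Delta(R^2)|\lesssim\eta\varDelta_*$, and
\[
2\ip{\Delta(\omega^2q)}{\Delta q}=(\omega_1^2+\omega_2^2)\norm{\Delta q}^2+\Delta(\omega^2)\,\Delta(R^2).
\]
From \eqref{vform} we then obtain
\[
\ip{\Delta v}{\Delta Z}\ge\frac{\bar\omega^2}{2\eta}\norm{\Delta q}^2-C\bar\omega^2\varDelta_*^2,\qquad\ip vZ\ge\Big(\frac{R^2}\eta-C\Big)\omega^2 .
\]
Both right-hand sides are nonnegative for small $\eta$. Since $S$ is skew, the pairs $(Z(\theta),v(\theta)-SZ(\theta))$, together with $(0,0)$, form a monotone set. Let $A$ be a maximally monotone extension of it. Then $0\in\zer(A+B)$ and $v-BZ\in AZ$.

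\emph{Step 5: conclusion.} Put $x(t)=X(\theta(t))$ and $z(t)=Z(\theta(t))$ for $t\ge\theta_0$. Then $\dot x=-\gamma v$. By \eqref{exact}, $z=J_{\gamma A}(x-\gamma Bx)$ and $\dot x=z-x+\gamma(Bx-Bz)$. Solving the equation backward to $t=0$ defines $x_0$. Finally, $\ip{x(t)}e=(R\rho)(\theta(t))$ has lower limit $0$ and a positive upper limit by Lemma \ref{schedule}. So $x(t)$ has no weak limit.
\end{proof}

Theorems \ref{thH}, \ref{thF} and \ref{thC} together give the following threshold.

\begin{corollary}
Let $p>0$ and $\gamma(t)=\beta(1-\log^{-p}(t+3))$. If $\Hh$ is infinite-dimensional, then all trajectories of all solvable problems converge weakly to solutions if and only if $p\le2$. If $\Hh$ is finite-dimensional, they do so for every $p$.
\end{corollary}

\begin{remark}
Theorem \ref{thC} also applies to $\gamma(t)=\beta(1-(t+2)^{-a})$ with $0<a\le1$. These stepsizes satisfy \eqref{F} and every condition in \eqref{old} except the upper bound $\beta-\varepsilon$. By Theorem \ref{thG}, no counterexample for them can have a gradient as $B$. We do not obtain a criterion for all measurable stepsizes in infinite dimension. For instance, our results leave open the margin $(\log t\,\log\log t)^{-2}$.
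\end{remark}

\end{document}
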